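\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\newcommand{\GO}{{\cal O}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ev}[2]{#1\langle #2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Deterministic Computation of the Characteristic Polynomial\\ with Little Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the memory needed to compute the characteristic polynomial of a
dense $n\times n$ matrix over an arbitrary field, deterministically and with
fast matrix arithmetic. Let $2<\omega\leq3$ be the exponent of a matrix
product working in quadratic memory. We first suppose that the input is
read-only and that $\GO(S)$ field elements can be stored, where
$n\leq S\leq n^2$. We show that
$\GO(n^\omega\kappa^{4-\omega}\log^5(2\kappa))$ field operations suffice,
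with $\kappa=n^2/S$. Up to the logarithmic factor, this is $S/n$ times less
than for Berkowitz's algorithm run with fast products in the same memory. In
particular, the $\GO(n^3)$ bound of the LU-Krylov algorithm is reached with a
workspace of size $\GO(n^{1.62})$ instead of $n^2$. We then show that, if the
input may be overwritten, $\GO(n^\omega)$ operations suffice with only
$\GO(1)$ additional field elements. Both algorithms also use $\GO(n)$ integer
indices.
\end{abstract}

\section{Introduction}

The characteristic polynomial $\chi_A=\det(xI-A)$ of an $n\times n$ matrix is
one of the basic objects of exact linear algebra. Dumas, Pernet and Wan
\cite{DPW05} proved that their LU-Krylov algorithm computes it over any field
in $\GO(n^3)$ operations. At that time the best bound with fast matrix
arithmetic was Keller-Gehrig's $\GO(n^\omega\log n)$ \cite{KG85}. The
logarithm has since been removed: by Pernet and Storjohann \cite{PS07} with a
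Las Vegas algorithm over large fields, by Neiger and Pernet \cite{NP21}
deterministically over any field, and by Villard \cite{Vil26} without
divisions over any commutative ring. Related bounds for Krylov bases are
given in \cite{NPV24}. The reduction to matrix multiplication is thus settled
as far as time is concerned.

Much less is known about memory, which was already a limiting resource in the
comparisons of \cite{DPW05}. LU-Krylov stores an $n\times n$ Krylov matrix,
and the faster algorithms also handle intermediate data of size at least of
order $n^2$. The methods of Danilevski and Hessenberg \cite{Hou64} can work
inside the input array, but they are cubic. When the input is read-only and
the workspace is $S\leq n^{2-\epsilon}$, the best deterministic bound that we
know comes from the Samuelson--Berkowitz recurrence \cite{Ber84}. It performs
$\GO(n^2)$ matrix-vector products in linear memory. Grouping them $S/n$ at a
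time gives $\GO(n^{\omega+1}\kappa^{3-\omega})$ operations, where
$\kappa=n^2/S$. Any polynomial saving of memory therefore costs more than a
factor $n$ in time. Randomization helps: Wiedemann's method \cite{Wie86}
gives the determinant over a large field in cubic time and linear memory (see
also \cite{LNY25}), Coppersmith \cite{Cop94} gave a block version of it, and
Villard \cite{Vil00} obtains the characteristic polynomial by a Monte-Carlo
algorithm from about $n^{1.5}$ matrix-vector products.

In this article we remove this factor $n$ for deterministic algorithms. Our
results hold for every matrix over every field. They use any
$\GO(n^\omega)$ matrix product, $2<\omega\leq 3$, that works in quadratic
memory, and they need $\GO(n)$ integer indices besides the field elements.
For a read-only input and a workspace of $\GO(S)$ field elements,
$n\leq S\leq n^2$, we compute $\chi_A$ in
\[
\GO\bigl(n^{\omega}\kappa^{4-\omega}\log^5(2\kappa)\bigr)
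\]
operations (theorem \ref{thm:tradeoff}). This is the bound of Neiger and
Pernet for $S=n^2$, and that of Berkowitz, up to logarithms, for $S=n$. It is
$\GO(n^3)$ as soon as $S\geq n^{1.62}$, with $\omega=2.372$. To our knowledge
such a deterministic trade-off is new even for the determinant. As an
application, we show that if $A$ may be overwritten, then $\chi_A$ is
computed in $\GO(n^\omega)$ operations with $\GO(1)$ additional field
elements (theorem \ref{thm:inplace}).

Like Berkowitz, we go through smaller and smaller principal submatrices, but
we remove a block of $m$ indices at a time. With random projections, each
block would be handled by $\GO(n/m)$ block Krylov iterations. Two obstacles
appear in the worst case. First, good projections have to be found without
storing the iterates. This is done in section \ref{sec:krylov}. Second, a few
Krylov sequences may be far longer than $n/m$. In section \ref{sec:sweep} we
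do not wait for these: they stay in a border around the matrix and are
resumed later, the longer ones less often. Section \ref{sec:inplace} treats
the computation in place.

\section{Krylov's approach with little memory}\label{sec:krylov}

\subsection{Model and basic routines}

We work on an algebraic RAM over a field $\K$. A \emph{cell} holds an element
of $\K$, and an \emph{index} holds an integer of $\GO(\log n)$ bits. We count
arithmetic operations, copies and zero tests in $\K$. We write $f\doteq g$
when $f$ and $g$ differ by a nonzero factor of $\K$, and $|c|$ for the sum of
the entries of a tuple $c$. Matrices may be empty.

We fix $2<\omega\leq3$ such that two $a\times a$ matrices are multiplied with
$\GO(a^\omega)$ operations and $\GO(a^2)$ cells. Every recursive bilinear
algorithm, run depth first, meets the memory requirement, so one may take
$\omega=2.372$ \cite{ADVXXZ25}. Gaussian elimination on an $s\times a$
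matrix, including the computation of its rank profile, then takes
$\GO(sa\min(s,a)^{\omega-2})$ operations and $\GO(sa)$ cells
\cite{IMH82,JPS13}.

We also fix $\theta$ with $1<\theta<\omega-1$ and $\theta\leq3/2$. By
\cite{CK91}, for some $l\geq2$ there is a bilinear formula which multiplies
polynomials having $l$ coefficients with at most $l^\theta$ products. Applied
recursively, it multiplies $a\times a$ matrices of degree less than $d$ with
$\GO(a^\omega d^\theta)$ operations and $\GO(a^2d)$ cells.

Lastly we use the order bases of Beckermann and Labahn \cite{BL94}, computed
as in Giorgi, Jeannerod and Villard \cite{GJV03}.

\begin{lem}[\cite{BL94,GJV03}]\label{lem:order}
Let $F\in\K[[x]]^{s\times a}$ with $s\leq a$, let $c\in\mathbb N^a$ and
$\sigma\geq0$. There exist $P\in\K[x]^{a\times a}$ of degree at most
$\sigma$, with columns $P_j$, and $d\in\mathbb N^a$ such that:
\begin{enumerate}
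\item[(a)] $FP\equiv0\bmod x^\sigma$, $\deg P_{ij}\leq d_j-c_i$ and
$c_j\leq d_j\leq c_j+\sigma$;
\item[(b)] $\det P\doteq x^{|d|-|c|}$ and $|d|-|c|\leq s\sigma$, with
equality if $F(0)$ has rank $s$;
\item[(c)] for each $\delta$, the vectors $x^lP_j$ with
$0\leq l\leq\delta-d_j$ span over $\K$ the space of those $v$ such that
$Fv\equiv0\bmod x^\sigma$ and $\deg v_i\leq\delta-c_i$ for all $i$.
\end{enumerate}
Such a basis $(P,d)$, of order $\sigma$ and shift $c$, is computed in
$\GO(a^\omega(\sigma+1)^\theta)$ operations. Bases of orders
$0,1,\dots,\sigma$ are computed one after the other in
$\GO(a^\omega(\sigma+1)^2)$ operations.
\end{lem}

Both computations fit in $\GO(a^2(\sigma+1))$ cells. Indeed the second one
only updates the current basis, by one Gaussian elimination on a coefficient
of $FP$ per order. The first one makes two successive recursive calls at half
the order, and keeps a constant number of matrices of degree $\GO(\sigma)$ in
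the meantime.

\subsection{Finding a projection}

In the rest of this section, $B$ is a square matrix of order $\nu\leq n$. For
$L\in\K^{\nu\times a}$ and $f=\sum_lf_lx^l\in\K[x]^a$, we set
\[
\ev Lf=\sum_lB^lLf_l,\qquad W_\tau(L)=\{\ev Lf:\deg f<\tau\},
\]
so that $W_0(L)=0$. The first notation extends to polynomial matrices, column
by column. We say that $X\in\K^{\rho\times\nu}$ \emph{separates} a subspace
$W$ \emph{with window $\mu$} if the only $y\in W$ such that $XB^iy=0$ for all
$0\leq i<\mu$ is $y=0$. In that case the linear dependencies in $W$ can be
read from a projected sequence, as in the block Wiedemann method, and this
sequence is much smaller than the Krylov matrix.

Let $H=\sum_{i\geq0}XB^iL\,x^i$. We will use the usual identity: if
$\deg f\leq\delta$ and $i\geq0$, then
\begin{equation}\label{eq:hankel}
XB^i\ev Lf\ \text{ is the coefficient of }x^{\delta+i}\text{ in }
H(x)\,x^\delta f(1/x).
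\end{equation}
The first lemma describes the vectors that a given $X$ fails to detect.

\begin{lem}\label{lem:kernel}
Let $\tau,\mu\geq1$. One can compute at most $a(1+\tau/\mu)$ pairs
$(f_j,d_j)$, with $\deg f_j\leq d_j<\tau$, such that the vectors $x^if_j$,
$0\leq i<\tau-d_j$, span
\[
{\cal Z}=\{f\in\K[x]^a:\ \deg f<\tau,\ XB^i\ev Lf=0\text{ for }0\leq i<\mu\}.
\]
\end{lem}

\begin{proof}
Take a basis $(P,d)$ for $[H\ \ {-I_\rho}]$, of order $\sigma=\mu+\tau-1$,
with shift $0$ on the first $a$ columns and $1$ on the other ones. By
(\ref{eq:hankel}), a vector $f$ of degree less than $\tau$ is in $\cal Z$ if
and only if $Hx^{\tau-1}f(1/x)$ is congruent modulo $x^\sigma$ to a vector of
degree at most $\tau-2$. For each $j$ with $d_j<\tau$, let $f_j$ consist of
the first $a$ entries of $x^{d_j}P_j(1/x)$. The spanning property is then
lemma \ref{lem:order}(c) for $\delta=\tau-1$.

By (b) we have $|d|=\rho(\sigma+1)$, so that
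\[
\sum_{j=1}^{a+\rho}(\sigma+1-d_j)=a(\sigma+1)=a(\mu+\tau).
\]
All the terms are nonnegative by (a), and those with $d_j<\tau$ exceed $\mu$.
This bounds their number.
\end{proof}

The second lemma reduces any separating matrix to at most $a$ rows. The
linear forms it builds are analogous to those which define the controller
forms of linear system theory \cite[\S6.4]{Kai80}.

\begin{lem}\label{lem:compress}
If $X$ separates $W_\tau(L)$ with window $\mu\geq1$, one can compute a matrix
$X'$ with at most $a$ rows which separates $W_\tau(L)$ with window $\tau$.
\end{lem}

\begin{proof}
Write $W_v=W_v(L)$. For $0\leq v<\tau$, let
\[
\Lambda_v=\{\phi B^vL:\ \phi\in\K^{1\times\nu},\ \phi W_v=0\}
\subseteq\K^{1\times a}.
\]
Replacing $\phi$ by $\phi B$ shows that $\Lambda_v\subseteq\Lambda_{v-1}$.

We first compute generators of $\Lambda_v$. By hypothesis, every linear form
agrees on $W_\tau$ with some $\phi_u=\sum_lu_l^TXB^l$, where
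$u\in\K[x]^\rho$ has degree less than $\mu$. Let $\tilde u=x^{\mu-1}u(1/x)$.
By the transpose of (\ref{eq:hankel}), $\phi_uW_v=0$ if and only if
$H^T\tilde u\equiv r\bmod x^{\mu-1+v}$ for some $r$ of degree at most
$\mu-2$. In that case $(\phi_uB^vL)^T$ is the coefficient of $x^{\mu-1+v}$ in
$H^T\tilde u-r$. Take a basis $(P,d)$ for $[H^T\ \ {-I_a}]$, of order
$\mu-1+v$, with shift $0$ on the first $\rho$ columns and $1$ on the other
ones. The pairs $(\tilde u,r)$ above are spanned by the $x^lP_j$ with
$l+d_j\leq\mu-1$, and the coefficient in question is zero when $l\geq1$.
Hence the columns with $d_j\leq\mu-1$ give generators of $\Lambda_v$, each
with its vector $u$.

We do this for $v=0,\dots,\tau-1$ in turn, and maintain a list of forms
$\phi$, stored through their vectors $u$. Each one has a label $v(\phi)$ with
$\phi W_{v(\phi)}=0$, and a head $\phi B^{v(\phi)}L$. At step $v$ we give the
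label $v$ to the new forms and put them in front of the list. We then discard
every form whose head depends linearly on the preceding heads. The list stays
sorted by decreasing label, and has at most $a$ members. At the end, for
every $v$, the heads with label at least $v$ span $\Lambda_v$. Let $X'$ have
the remaining forms as rows.

Suppose that $y\in W_\tau$ is nonzero and that $X'B^iy=0$ for all $i<\tau$.
Write $y=B^vLc+y'$ with $y'\in W_v$ and $y\notin W_v$. For every $\phi$ in
the list with $v(\phi)\geq v$, we get
\[
0=\phi B^{v(\phi)-v}y=\phi B^{v(\phi)}Lc .
\]
Thus $\Lambda_vc=0$: every form which vanishes on $W_v$ vanishes on $B^vLc$.
Therefore $y\in W_v$, a contradiction.
\end{proof}

Suppose that $a$ and $\rho$ are $\GO(q)$, with $q\leq2n$. Both lemmas need
$\GO(\mu+\tau)$ terms of $H$, for which only the current iterate $B^iL$ is
stored. The vectors $\ev L{f_j}$ and the rows of $X'$ are obtained by
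Horner's rule. Each lemma therefore costs $\GO(\mu+\tau)$ products of $B$ or
$B^T$ by matrices with $\GO(q)$ columns, and
\begin{equation}\label{eq:cost}
\GO\bigl((\mu+\tau)nq^{\omega-1}+(\mu+\tau)^2q^\omega\bigr)
\text{ other operations, with }
\GO\bigl(nq+(\mu+\tau)q^2\bigr)\text{ cells.}
\end{equation}

We can now build a projection for $W_t(L)$, where $t=2^e$. Applying a new
projection to what the previous ones have missed is an idea of Wiedemann
\cite{Wie86}. The point here is that, once the first half of the iterates is
separated, all that is missed lies in a Krylov space of half the length. This
gives algorithm \ref{alg:sep}, where $e$ keeps the same value in all
recursive calls.

\begin{algorithm}[htbp]
\caption{\texttt{Separator}~: projection for a block Krylov space}\label{alg:sep}
\begin{algorithmic}[1]
\REQUIRE $L$ with $a$ columns, a power of two $\tau\leq2^e$
\ENSURE a matrix with at most $a$ rows, separating $W_\tau(L)$ with window $\tau$
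\IF{$\tau=1$}
\STATE return the rows of $I_\nu$ which select a maximal independent set of rows of $L$
\ENDIF
\STATE $X_1=\texttt{Separator}(L,\tau/2)$
\STATE compute the pairs $(f_j,d_j)$ of lemma \ref{lem:kernel} for $X_1$ and $\mu=e\tau$
\STATE let $L_1$ be the matrix with columns $\ev L{f_j}$
\STATE $X_2=\texttt{Separator}(L_1,\tau/2)$
\STATE return the matrix given by lemma \ref{lem:compress} for
$X=\left[\begin{smallmatrix}X_1\\X_2\end{smallmatrix}\right]$ and $\mu=e\tau$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:sep}
Algorithm \ref{alg:sep} is correct. Let $L$ have $q\leq2n$ columns, let
$t=2^e$ satisfy $qt\leq4n$, and let $\ell=e+1$. Then
$\texttt{Separator}(L,t)$ performs $\GO(t\ell^2)$ products of $B$ or $B^T$ by
matrices with $\GO(q)$ columns and $\GO(n^2q^{\omega-2}\ell^3)$ other
operations. It uses $\GO(nq\ell)$ cells.
\end{lem}

\begin{proof}
The case $\tau=1$ is clear, so let $\tau\geq2$. If $d_j<\tau/2$, then
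$\ev L{f_j}$ lies in $W_{\tau/2}(L)$ and is annihilated by $X_1B^i$ for all
$i<\tau/2$. It is therefore zero. For the other $j$ we have
$\tau-d_j\leq\tau/2$. Hence $\ev Lf\in W_{\tau/2}(L_1)$ for every
$f\in\cal Z$. Now let $y=\ev Lf$, with $\deg f<\tau$, be annihilated by
$X_1B^i$ and $X_2B^i$ for all $i<\mu$. The first condition says that
$f\in\cal Z$, and the second one then gives $y=0$. So lemma
\ref{lem:compress} applies in the last step.

The number of columns is multiplied by at most $1+1/e$ at each of the $e$
levels of the recursion, so it never exceeds $3q$. By (\ref{eq:cost}) and
$q\tau\leq4n$, a call with parameter $\tau$ performs $\GO(\ell\tau)$ products
and $\GO(\ell^2\tau nq^{\omega-1})$ other operations, recursive calls
excluded. The values of $\tau$ add up to $t$ at each of the $\ell$ depths,
which gives the time bounds. A suspended call keeps $\GO(nq)$ cells, and the
active one uses $\GO(nq+\ell tq^2)=\GO(nq\ell)$.
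\end{proof}

\subsection{Short relations}

Some Krylov sequences may be long, but there cannot be many of them. The
next lemma removes all the other ones.

\begin{lem}\label{lem:short}
Under the hypotheses and within the bounds of lemma \ref{lem:sep}, one can
compute a nonsingular $N\in\K[x]^{q\times q}$ of degree less than $t$, and a
matrix $L'$ made of $q'\leq\nu/t$ columns of $L$, such that
$\ev LN=[\,0\ \ L'\,]$.
\end{lem}

\begin{proof}
Apply lemma \ref{lem:kernel} with $X=\texttt{Separator}(L,t)$ and
$\tau=\mu=t$. Then $\cal Z$ is exactly the space of those $f$ of degree less
than $t$ such that $\ev Lf=0$. Their coefficients of $x^{t-1}$ form the space
\[
U=\{c\in\K^q:\ B^{t-1}Lc\in W_{t-1}(L)\},
\]
which is thus spanned by the coefficients of $x^{d_j}$ in the $f_j$. Select
some $f_j$ whose coefficients form a basis of $U$, and complete this basis
with $q'$ unit vectors into a basis of $\K^q$. Let $N$ consist of the
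selected $f_j$, followed by these unit vectors. The leading coefficients of
its columns are independent, so $N$ is nonsingular.

Finally $q'=\dim W_t(L)/W_{t-1}(L)$. The matrix $B$ maps each quotient
$W_i(L)/W_{i-1}(L)$ onto the next one, so $tq'\leq\dim W_t(L)\leq\nu$.
\end{proof}

Note that division by $xI-B$ turns this relation into
\begin{equation}\label{eq:div}
LN(x)=(xI-B)V(x)+[\,0\ \ L'\,],\qquad\deg V<t .
\end{equation}
The matrix $V$ is too large to be stored. However, Horner's rule produces its
coefficients one at a time, so that $RV$ can be computed for a matrix $R$
with few rows.

\section{A block version of Berkowitz's algorithm}\label{sec:sweep}

\subsection{Bordered matrices and links}

A \emph{column bound} for a polynomial matrix $F$ is a tuple $c$ of
nonnegative integers with $\deg F_{ij}\leq c_j$. We call $|c|$ the
\emph{weight}. Polynomial matrices are stored with such a bound, so a matrix
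with $\GO(a)$ rows and columns and weight $D$ occupies $\GO(a(a+D))$ cells.
The following lemma removes rows from a determinant without increasing the
weight.

\begin{lem}\label{lem:elim}
Let $F\in\K[x]^{s\times a}$ have rank $s$ and column bound $c$, and let
$D=|c|$. One can compute a nonzero $\gamma\in\K[x]$, a matrix
$Q\in\K[x]^{a\times(a-s)}$ and $c'\in\mathbb N^{a-s}$ such that
$\deg Q_{ij}\leq c'_j-c_i$, $\deg\gamma+|c'|\leq D$, and
\[
\det\begin{bmatrix}0&F\\Y&E\end{bmatrix}\doteq
\gamma\det\begin{bmatrix}Y&EQ\end{bmatrix}
\]
for all $Y,E$ over $\K(x)$ making these matrices square. This takes
$\GO(a^\omega+a^{\omega-\theta}D^\theta)$ operations and $\GO(a(a+D))$ cells.
If $E$ has $\GO(a)$ rows and column bound $c$, then $EQ$ has column bound
$c'$ and is computed within the same bounds.
\end{lem}

This is the kernel basis algorithm of Zhou, Labahn and Storjohann
\cite{ZLS12}, in which we keep track of a determinant and of the memory. We
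prove it in appendix \ref{app:elim}. For $s=a$ it computes $\det F$ up to a
constant.

A \emph{bordered matrix} is a triple $\pi=(B,R,L)$ of matrices over $\K$, of
sizes $\nu\times\nu$, $p\times\nu$ and $\nu\times q$. Its \emph{order} is
$\nu$ and its \emph{width} is $\max(p,q)$. Let
$Y=\left[\begin{smallmatrix}Y_1\\Y_2\end{smallmatrix}\right]$ and $Z$ be
matrices over $\K(x)$ which make the matrix below square, and set
\[
\Delta_\pi(Y,Z)=\det\begin{bmatrix}
Z&0&0\\Y_1&0&R\\Y_2&I_q&0\\0&-L&xI-B\end{bmatrix}.
\]
Here $Y$ and $Z$ stand for the part of the computation already done. For
$Y_1=I_p$, $Y_2=0$ and $Z$ empty, we get $\Delta_\pi=\chi_B\neq0$.

Let $\pi'=(B',R',L')$ be another bordered matrix, with border sizes $p'$ and
$q'$. A \emph{link} from $\pi$ to $\pi'$ is a triple $(g,G,G')$, where
$g\in\K(x)$ is nonzero and $G,G'$ are polynomial matrices with $q+p'$ columns
and respectively $p+q$ and $p'+q'$ rows, such that for all $Y$ and $Z$
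\begin{equation}\label{eq:link}
\Delta_\pi(Y,Z)\doteq g\,\Delta_{\pi'}\left(
\begin{bmatrix}0&-G'\end{bmatrix},
\begin{bmatrix}Z&0\\Y&G\end{bmatrix}\right).
\end{equation}
Its weight is that of a column bound common to $G$ and $G'$. Links play the
role of transfer matrices, but they need no invertibility assumption, and
their two ends may have different widths.

\begin{lem}\label{lem:compose}
Given links from $\pi$ to $\pi'$ and from $\pi'$ to $\pi''$, one application
of lemma \ref{lem:elim} gives a link from $\pi$ to $\pi''$ whose weight is at
most the sum of their weights.
\end{lem}

\begin{proof}
Let the links be $(g_1,G_1,G_1')$ and $(g_2,G_2,G_2')$. Using (\ref{eq:link})
twice, we get
\[
\Delta_\pi(Y,Z)\doteq g_1g_2\,\Delta_{\pi''}\left(
\begin{bmatrix}0&0&-G_2'\end{bmatrix},
\begin{bmatrix}Z&0&0\\Y&G_1&0\\0&-G_1'&G_2\end{bmatrix}\right).
\]
The left-hand side is nonzero for some $Y$ and $Z$, so $F=[-G_1'\ \ G_2]$ has
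full row rank. Apply lemma \ref{lem:elim} to $F$, with the concatenation of
the two column bounds, and split its output as
$Q=\left[\begin{smallmatrix}Q_1\\Q_2\end{smallmatrix}\right]$. Then
$(g_1g_2\gamma,G_1Q_1,G_2'Q_2)$ is the required link.
\end{proof}

\subsection{Widening and narrowing the border}

To check (\ref{eq:link}), it is convenient to attach a variable to each
column and to read the rows as linear forms. The rows on the left of
(\ref{eq:link}) are
\begin{equation}\label{eq:left}
Z\zeta,\qquad Y\zeta+(R\xi,u),\qquad(xI-B)\xi-Lu,
\end{equation}
and those on the right are
\begin{equation}\label{eq:right}
Z\zeta,\qquad Y\zeta+Gv,\qquad(R'\xi',u')-G'v,\qquad(xI-B')\xi'-L'u'.
\end{equation}
When a variable has coefficient $\pm1$ in a row, we may solve this row for
it, substitute the result in the other rows, and delete the row. Such a
\emph{substitution} changes at most the sign of the determinant.

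The first operation moves some indices from $B$ to the border.

\begin{lem}\label{lem:cut}
Write $B=\left[\begin{smallmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{smallmatrix}\right]$,
$R=[R_1\ R_2]$ and
$L=\left[\begin{smallmatrix}L_1\\L_2\end{smallmatrix}\right]$, where $B_{11}$
has order $b$. There is an explicit link of weight $b$ from $\pi$ to
$\pi'=\left(B_{22},
\left[\begin{smallmatrix}R_2\\B_{12}\end{smallmatrix}\right],
[L_2\ B_{21}]\right)$.
\end{lem}

\begin{proof}
Take $g=1$ and $v=(u,\xi_1,\eta)$, with blocks of sizes $q$, $b$ and $p$. Set
\[
Gv=(R_1\xi_1+\eta,\ u),\qquad
G'v=\bigl(\eta,\ (xI-B_{11})\xi_1-L_1u,\ u,\ \xi_1\bigr).
\]
In (\ref{eq:right}), substitute $\eta=R_2\xi'$ and $u'=(u,\xi_1)$. Up to
signs, the remaining rows are those of (\ref{eq:left}) for
$\xi=(\xi_1,\xi')$. Only the $b$ columns of $\xi_1$ have positive degree.
\end{proof}

The second operation narrows the border without changing $B$. We fix an
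integer $m$ with $1\leq m\leq n$, and set $k=n/m$. A \emph{block product} is
the product of a square matrix, or of its transpose, by a matrix with at most
$m$ columns.

\begin{lem}\label{lem:narrow}
Let $0\leq w\leq m$, and let $\pi$ have order $\nu\leq n$ and width at most
$\min(2w+1,2m)$. Let $t\geq1$ be the least power of two greater than
$\nu/(w+1)$, and let $\ell=\log_2(2t)$. One can compute $\pi'=(B,R',L')$ of
width at most $\lfloor\nu/t\rfloor\leq w$, and a link of weight at most $12n$
from $\pi$ to $\pi'$. This takes $\GO(t\ell^2)$ block products with $B$,
$\GO(k^2m^\omega\ell^3)$ other operations, and $\GO(nm\ell)$ cells.
\end{lem}

\begin{proof}
We have $t\leq2n/(w+1)$, so $pt\leq4n$ and $qt\leq4n$.

We begin with the columns. Take $N$, $L'$ and $V$ as in (\ref{eq:div}). In
(\ref{eq:left}), make the change of variables $u=Nz$, $\xi=Vz+\xi'$, which
multiplies the determinant by $\det N$. If $z_2$ denotes the last $q'$
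entries of $z$, the rows become
\[
Z\zeta,\qquad Y\zeta+(RVz+R\xi',\ Nz),\qquad(xI-B)\xi'-L'z_2 .
\]
Now let $v=(z,\eta)$, $Gv=(RVz+\eta,Nz)$ and $G'v=(\eta,z_2)$. The
substitutions $\eta=R\xi'$ and $u'=z_2$ turn (\ref{eq:right}) into the same
rows. Hence $(1/\det N,G,G')$ is a link from $\pi$ to $(B,R,L')$, of weight
at most $qt\leq4n$.

We then treat the rows, starting from $(B,R,L')$. Lemma \ref{lem:short} for
$B^T$ and $R^T$ gives a nonsingular $M$ of degree less than $t$, and a matrix
$R'$ with $p'\leq\nu/t$ rows, such that
\[
MR=\widetilde V(xI-B)+\begin{bmatrix}0\\R'\end{bmatrix},
\qquad\deg\widetilde V<t .
\]
By a reverse substitution in (\ref{eq:left}), introduce variables $y$ and
rows $y-R\xi$, and replace $(R\xi,u)$ by $v=(y,u)$. Multiply the new rows by
$M$, which multiplies the determinant by $\det M$. Then add
$\widetilde V\bigl((xI-B)\xi-L'u\bigr)$ to them. They become
\[
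My-\widetilde VL'u-(0,R'\xi)=(\Phi_1v,\ \Phi_2v-R'\xi),
\quad\text{where}\quad
\begin{bmatrix}\Phi_1\\\Phi_2\end{bmatrix}=[\,M\ \ {-\widetilde VL'}\,].
\]
Introduce in the same way a copy $u'$ of $u$. Up to their order and signs,
the rows are now
\[
\Phi_1v,\qquad Z\zeta,\qquad Y\zeta+v,\qquad(R'\xi,u')-\Psi v,
\qquad(xI-B)\xi-L'u',
\]
where $\Psi v=(\Phi_2v,u)$. Since $M$ is nonsingular, $\Phi_1$ has full row
rank. Let $\gamma$ and $Q$ be given by lemma \ref{lem:elim} for $\Phi_1$,
with the bound $t$ on every column. Then $(\gamma/\det M,Q,\Psi Q)$ is a link
from $(B,R,L')$ to $\pi'$, of weight at most $(p+q')t\leq8n$. We compose the
two links by lemma \ref{lem:compose}.

The two uses of lemma \ref{lem:short} fit in the stated bounds, because
$n^2m^{\omega-2}=k^2m^\omega$. The matrix $RV$ has $\GO(mqt)=\GO(nm)$
coefficients. It is obtained with $\GO(t)$ block products and
$\GO(tnmq^{\omega-2})$ other operations. As $m\leq n$ and
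$\max(p,q)\leq2w+1$, we can sharpen this last count to
$\GO(tn\max(p,q)^{\omega-1})=\GO(n^2m^{\omega-2})$. The same holds for
$\widetilde VL'$. There remain four calls to lemma \ref{lem:elim}, including
those for $\det N$ and $\det M$. They have dimension $\GO(m)$ and weight
$\GO(n)$, so they take $\GO(m^\omega k^\theta)$ operations and $\GO(nm)$
cells.
\end{proof}

\subsection{The sweep algorithm}

We start from $A$ with an empty border, and alternate the two operations
until $B$ is empty. The width of the border has to be chosen with care.
Emptying it after each block of $m$ indices may require about $n$ Krylov
iterations each time. Keeping it equal to $m$ is fast, but the product of the
$k$ links may then have weight of order $kn$, and occupy $n^2$ cells. We
therefore narrow the border to
\[
w_j=\lfloor m/2^j\rfloor
\]
after every $2^j$ blocks. This takes $2^j$ times more iterations but happens
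$2^j$ times less often. Likewise, a link spanning these blocks is $2^j$ times
heavier but $2^j$ times narrower. The links are composed along a binary tree,
as in nested dissection \cite{Geo73}.

\begin{algorithm}[htbp]
\caption{\texttt{Sweep}~: removal of $2^j$ blocks of indices}\label{alg:sweep}
\begin{algorithmic}[1]
\REQUIRE $\pi$ of order $\nu$ and width at most $w_j$, a level $j\geq0$
\ENSURE $\pi'$ of order $\max(0,\nu-2^jm)$ and width at most $w_j$, a link from $\pi$ to $\pi'$
\IF{$j=0$}
\STATE link $\pi$ to $\pi_2$ by lemma \ref{lem:cut}, with $b=\min(m,\nu)$
\ELSE
\STATE link $\pi$ to $\pi_1$ by $\texttt{Sweep}(\pi,j-1)$
\STATE link $\pi_1$ to $\pi_2$ by $\texttt{Sweep}(\pi_1,j-1)$
\ENDIF
\STATE link $\pi_2$ to $\pi'$ by lemma \ref{lem:narrow}, with $w=w_j$
\STATE return $\pi'$ and the composition of these links
\end{algorithmic}
\end{algorithm}

Only the current border $(R,L)$ is stored. The matrix $B$ is always a
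trailing principal submatrix of $A$, so that a block product with $B$ reduces
to one with $A$ by padding with zeros. The scalars $g$ are not stored in the
links either. Each of their factors $\gamma$, $1/\det N$ or $1/\det M$ is
written $x^if$ with $f(0)\neq0$ as soon as it is produced, and is then
absorbed by the global accumulator of algorithm \ref{alg:charpoly}.

\begin{algorithm}[htbp]
\caption{\texttt{CharPoly}~: characteristic polynomial of a read-only matrix}\label{alg:charpoly}
\begin{algorithmic}[1]
\REQUIRE $A$ an $n\times n$ matrix over a field, an integer $1\leq m\leq n$
\ENSURE the characteristic polynomial $\chi_A$
\STATE $\alpha=0$, $C=1$, $h=\lceil\log_2(n/m)\rceil$
\STATE run \texttt{Sweep} at level $h$ on $A$ with an empty border; for each
scalar factor $x^if$, set $\alpha=\alpha+i$ and $C=Cf\bmod x^{n+1}$
\STATE return $x^\alpha C$, made monic
\end{algorithmic}
\end{algorithm}

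\begin{thm}\label{thm:main}
Let $k=n/m$ and $\lambda=\log_2(2k)$. Algorithm \ref{alg:charpoly} computes
deterministically the characteristic polynomial of any $n\times n$ matrix $A$
over any field. It accesses $A$ only through $\GO(k^2\lambda^3)$ products of
$A$ or $A^T$ by $n\times m$ matrices. It performs
$\GO(k^3m^\omega\lambda^3)$ other operations, and uses $\GO(nm\lambda)$ cells
and $\GO(n)$ indices.
\end{thm}

\begin{proof}
The recursive calls are valid since $w_j\leq w_{j-1}$. The width of $\pi_2$
is at most $2m=2w_0$ if $j=0$, and at most $w_{j-1}\leq2w_j+1$ otherwise. So
lemma \ref{lem:narrow} applies, and \texttt{Sweep} meets its specification by
induction. The last narrowing is done with $\nu=0$, and thus gives width $0$.
The final link therefore joins two empty borders, and (\ref{eq:link}) with
$Y$ and $Z$ empty reads $\chi_A\doteq g$. Here $g$ is the product of all the
scalar factors. Hence $x^{-\alpha}g$ is a polynomial of degree at most $n$,
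and it is equal to its truncation $C$. This proves correctness.

Let $D_j$ be the largest weight of a link returned at level $j$. We have
$D_0\leq13n$ and $D_j\leq2D_{j-1}+12n$, so that $D_j\leq25\cdot2^jn$. The
bordered matrices named in a call at level $j$ have width at most $2m/2^j$.
If $2^j>2m$, all its links are empty and it has nothing to compute.
Otherwise its links have dimensions $\GO(m/2^j)$ and weight $\GO(2^jn)$, so
they are stored and composed in $\GO(nm)$ cells. At most $h+1=\GO(\lambda)$
calls are pending at any time. In the narrowing at level $j$, we have
\[
t\leq\frac{2n}{w_j+1}<2^{j+1}k\leq4k^2,
\]
so $\ell=\GO(\lambda)$. The total is therefore $\GO(nm\lambda)$ cells. The
indices hold the permutations of the current Gaussian elimination, the
degrees of the current order basis, the recursion stacks, and the column
bounds. The lengths of the latter decrease geometrically along the recursions
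of \texttt{Sweep} and of lemma \ref{lem:elim}. This makes $\GO(n)$ indices.

There are $2^{h-j}\leq2k/2^j$ calls at level $j$, hence $\GO(k)$ calls in
all. A call at level $0$ reads the entries needed in lemma \ref{lem:cut} by
two block products with unit vectors. The number of block products is thus
\[
\sum_{j=0}^h\frac{2k}{2^j}\,\GO(2^jk\lambda^2)=\GO(k^2\lambda^3).
\]
The other operations of the narrowings amount to
$\GO(k\cdot k^2m^\omega\lambda^3)$. The compositions cost
\[
\sum_{j=0}^h\frac{2k}{2^j}\,
\GO\bigl((m/2^j)^{\omega-\theta}(2^jn)^\theta\bigr)
=\GO\Bigl(k^{1+\theta}m^\omega\sum_{j\geq0}2^{j(2\theta-\omega-1)}\Bigr)
=\GO(k^{1+\theta}m^\omega),
\]
since $2\theta\leq3<\omega+1$. Lastly there are $\GO(k)$ scalar factors. With
classical power series arithmetic, they are accumulated in $\GO(n)$ cells and
$\GO(kn^2)=\GO(k^3m^2)$ operations.
\end{proof}

Note that the theorem also applies to a sparse or black-box matrix. The
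number of matrix-vector products is then $\GO(nk\lambda^3)$.

\subsection{Comparing the bounds}

For a dense matrix, it remains to choose $m$ according to the available
memory.

\begin{thm}\label{thm:tradeoff}
Let $n\leq S\leq n^2$ and $\kappa=n^2/S$. The characteristic polynomial of a
read-only $n\times n$ matrix over any field can be computed deterministically
in $\GO(n^\omega\kappa^{4-\omega}\log^5(2\kappa))$ operations, with $\GO(S)$
cells and $\GO(n)$ indices.
\end{thm}

\begin{proof}
A block product with $A$ splits into $\GO(k^2)$ products of $m\times m$
matrices, done one at a time. So algorithm \ref{alg:charpoly} performs
\begin{equation}\label{eq:dense}
\GO(k^4m^\omega\lambda^3)=\GO(n^\omega k^{4-\omega}\lambda^3)
\end{equation}
operations in all. Let $l=\log_2(2\kappa)$. If $S\geq nl$, take
$m=\lfloor S/(nl)\rfloor$. Then $k\leq2\kappa l$ and $\lambda=\GO(l)$. The
memory is $\GO(S)$, and (\ref{eq:dense}) is
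$\GO(n^\omega\kappa^{4-\omega}l^{7-\omega})$, where $7-\omega<5$. If $S<nl$,
then $n<\kappa l$. We use Berkowitz's algorithm, which takes $\GO(n)$ cells
and $\GO(n^4)=\GO(n^\omega\kappa^{4-\omega}l^2)$ operations.
\end{proof}

Table \ref{tab:exp} compares this bound to that of Berkowitz's algorithm with
grouped products. The latter always exceeds $n^3$, whereas theorem
\ref{thm:tradeoff} gives $\GO(n^3)$ for $S=n^{1.62}$. Strassen's
multiplication already gives $\GO(n^3)$ for $S=n^{1.84}$. Even with classical
matrix multiplication, the bound $n^4$ is replaced by $n^5/S$, up to
logarithmic factors.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l||r|r|r|r|r|r|}
\hline
Workspace $S$&$n$&$n^{1.25}$&$n^{1.5}$&$n^{1.62}$&$n^{1.75}$&$n^{1.9}$\\
\hline\hline
Berkowitz, grouped products&4&3.843&3.686&3.611&3.529&3.435\\
\hline
Theorem \ref{thm:tradeoff}&4&3.593&3.186&2.991&2.779&2.535\\
\hline
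\end{tabular}
\end{center}
\caption{Exponent of $n$ in the deterministic time bound, for $\omega=2.372$
(logarithmic factors omitted)}\label{tab:exp}
\end{table}

\section{In place}\label{sec:inplace}

For a constant $k$, the bound (\ref{eq:dense}) is $\GO(n^\omega)$, while the
workspace can be made any fixed fraction of $n^2$. If $A$ may be overwritten,
it is then enough to free such a fraction of its own array. Borrowing
workspace from the operands or from the result is a standard device for
matrix and polynomial products \cite{BDPZ09,GGR19,DG24}. Here we create the
free space by similarity transformations, each stage providing the workspace
of the next one. The input is not restored.

\begin{thm}\label{thm:inplace}
The characteristic polynomial of an $n\times n$ matrix $A$ over any field can
be computed deterministically in $\GO(n^\omega)$ operations, using only the
array of $A$, which is overwritten, $\GO(1)$ other cells and $\GO(n)$
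indices.
\end{thm}

\begin{proof}
We may suppose that $n$ exceeds any given constant. Let $I$ and $J$ be
disjoint intervals of $\{1,\dots,n\}$, of sizes $2b$ and $b$. Gaussian
elimination gives an invertible $U$ of order $2b$ such that the last $b$ rows
of $UA_{I,J}$ are zero. Multiply the rows $I$ of $A$ by $U$ on the left, and
its columns $I$ by $U^{-1}$ on the right, one square block at a time. This is
a similarity transformation. Since $I$ and $J$ are disjoint, it leaves a
$b\times b$ zero block in $A_{I,J}$. It takes $\GO(nb^{\omega-1})$ operations
and at most $cb^2$ cells of workspace, for some integer constant $c$. It
accesses only the rows $I$ and the columns $I$ of $A$.

We proceed in stages, for $b=1,2,4,\dots$ Stage $b$ takes one interval $J$ of
size $b$ and $4c$ intervals $I$ of size $2b$, all disjoint from each other
and from those of the previous stages. It performs the above transformation
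for each $I$. By disjointness, no transformation accesses a zero block
created earlier. So stage $b$ leaves $4cb^2=c(2b)^2$ zero cells at known
positions. They serve as the workspace of stage $2b$, after which they are
reset to zero. The first stage uses $c$ additional cells.

The stages up to $b$ use less than $2(8c+1)b$ rows. We stop at the largest
power of two $b$ such that $2(8c+1)b\leq n$. The total cost is a geometric
sum, in $\GO(n^\omega)$. The last stage leaves at least $\beta n^2$ zero
cells, for a constant $\beta>0$.

We now run algorithm \ref{alg:charpoly} on the transformed matrix, with
$m=\lfloor n/k_0\rfloor$. It needs $\GO(n^2\log(2k_0)/k_0)$ cells, output
included. This is less than $\beta n^2$ for a large enough constant $k_0$. We
place this workspace in the zero cells, and read them as zeros whenever they
are accessed as entries of the matrix. By (\ref{eq:dense}), this takes
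$\GO(n^\omega)$ operations.
\end{proof}

\section{Conclusion}

We gave a deterministic time-memory trade-off for the characteristic
polynomial over any field, which joins the bounds of Berkowitz and of Neiger
and Pernet. It reaches the cubic time of LU-Krylov with a subquadratic
workspace. It also leads to an algorithm which works in the time of matrix
multiplication inside the input array, apart from $\GO(1)$ cells and $\GO(n)$
indices.

These results are asymptotic. The algorithms have not been implemented, and
their constants are certainly much larger than those of LU-Krylov. We prove
no lower bound, and we obtain no gain for linear memory, where it would be
interesting to go below $n^4$ deterministically. Lastly, links preserve
determinants but not invariant factors, so that a similar trade-off for the
Frobenius normal form would need another idea.

\appendix
\section{On the elimination of polynomial rows}\label{app:elim}

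Kernel bases were used to compute determinants in \cite{LNZ17,NP21}. We need
a rectangular version with a memory bound, so we give the details.

\subsection{Principle of the algorithm}

The recursion is that of \cite{ZLS12}. An order basis first annihilates all
but less than $3s/2$ columns of $F$. The two halves of the rows are then
treated one after the other. The determinant of an order basis is a known
power of $x$, up to a constant, so the factor $\gamma$ comes at almost no
cost.

\begin{algorithm}[htbp]
\caption{\texttt{Eliminate}}\label{alg:elim}
\begin{algorithmic}[1]
\REQUIRE $F\in\K[x]^{s\times a}$ of rank $s\geq1$, with $a\leq3s$, and a column bound $c$
\ENSURE $(\gamma,Q,c')$ as in lemma \ref{lem:elim}
\STATE $\sigma=\lfloor2|c|/s\rfloor+1$
\STATE compute a basis $(P,d)$ for $F$, of order $\sigma$ and shift $c$
\STATE $J=\{j:d_j\geq\sigma\}$, $\bar J=\{j:d_j<\sigma\}$
\STATE $\hat F=x^{-\sigma}FP_J$, $\hat c=(d_j-\sigma)_{j\in J}$
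\COMMENT{$P_J$ consists of the columns $J$ of $P$}
\IF{$s=1$}
\STATE $\hat\gamma=\hat F$; $\hat Q$ is the $1\times0$ matrix and $c_2$ the empty tuple
\ELSE
\STATE split $\hat F$ into its first $\lceil s/2\rceil$ rows $F_1$ and its other rows $F_2$
\STATE $(\gamma_1,Q_1,c_1)=\texttt{Eliminate}(F_1,\hat c)$
\STATE $(\gamma_2,Q_2,c_2)=\texttt{Eliminate}(F_2Q_1,c_1)$
\STATE $\hat\gamma=\gamma_1\gamma_2$, $\hat Q=Q_1Q_2$
\ENDIF
\STATE return $\gamma=x^{s\sigma+|c|-|d|}\hat\gamma$,
$Q=[P_{\bar J}\ \ P_J\hat Q]$ and $c'=(d_{\bar J},\,c_2+\sigma)$
\end{algorithmic}
\end{algorithm}

The products involve unbalanced degrees. They are handled by partial
linearization, a technique used in \cite{Sto06,ZLS12}.

\begin{lem}\label{lem:product}
Let $E$ and $Q$ have $\GO(a)$ rows and columns. Let $c,c'$ be nonnegative
tuples with $|c|,|c'|\leq D$, $\deg E_{ij}\leq c_j$ and
$\deg Q_{ij}\leq c'_j-c_i$. Then $EQ$ has column bound $c'$, and is computed
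with $\GO(a^\omega+a^{\omega-\theta}D^\theta)$ operations and $\GO(a(a+D))$
cells.
\end{lem}

\begin{proof}
The degree bound is immediate. Let $\delta=1+\lfloor D/a\rfloor$. Cut column
$i$ of $E$ into $1+\lfloor c_i/\delta\rfloor$ slices of degree less than
$\delta$. This gives $E=\bar ET$, where each row of $T$ has a single nonzero
entry $x^{l\delta}$, in a column $i$ with $l\delta\leq c_i$. So $TQ$ has
column bound $c'$, and we cut it likewise as $TQ=\bar QT'$. The matrices
$\bar E$ and $\bar Q$ have $\GO(a)$ rows and columns and degree less than
$\delta$. Their product takes $\GO(a^\omega\delta^\theta)$ operations and
$\GO(a^2\delta)$ cells. Then $EQ=\bar E\bar QT'$ follows by $\GO(a^2\delta)$
additions.
\end{proof}

\subsection{Proof of lemma \ref{lem:elim}}

\begin{proof}
The case $a=0$ is trivial. Otherwise we may assume that $s\geq1$ and
$a\leq3s$. Indeed, we can replace $F$ by $\mathrm{diag}(F,I_a)$, with the
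bound $0$ on the new columns, and keep only the first $a$ rows of the
resulting $Q$. We prove that algorithm \ref{alg:elim} is correct by induction
on $s$.

Column $j$ of $FP$ is divisible by $x^\sigma$ and has degree at most $d_j$.
Hence $FP_{\bar J}=0$, and $\hat F$ has rank $s$ and column bound $\hat c$.
Since
\[
|J|\sigma\leq|d|\leq D+s\sigma<\tfrac32s\sigma,
\]
we get $s\leq|J|<3s/2$ and $|\hat c|\leq D$. In particular $\hat F$ is a
nonzero polynomial when $s=1$. When $s\geq2$, the matrices in both recursive
calls have at most three times as many columns as rows.

Let $Y'=[Y\ \ EP_{\bar J}]$. Multiplying the last $a$ columns by $P$ gives
\[
x^{|d|-|c|}\det\begin{bmatrix}0&F\\Y&E\end{bmatrix}\doteq
x^{s\sigma}\det\begin{bmatrix}0&\hat F\\Y'&EP_J\end{bmatrix}.
\]
If $s=1$, the last determinant is $\pm\hat\gamma\det Y'$. If $s\geq2$, the
induction hypothesis gives
\[
\det\begin{bmatrix}0&F_1\\0&F_2\\Y'&EP_J\end{bmatrix}\doteq
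\gamma_1\det\begin{bmatrix}0&F_2Q_1\\Y'&EP_JQ_1\end{bmatrix}\doteq
\gamma_1\gamma_2\det\begin{bmatrix}Y'&EP_JQ_1Q_2\end{bmatrix}.
\]
The second step requires $F_2Q_1$ to have full row rank. This follows from
the first step, by taking $Y$ empty and $E$ such that
$\left[\begin{smallmatrix}F\\E\end{smallmatrix}\right]$ is nonsingular. The
determinant identity is thus proved in both cases.

By lemma \ref{lem:order}(b), $\gamma$ is a polynomial. The inequalities
$\deg P_{il}\leq d_l-c_i$ and $\deg\hat Q_{lj}\leq(c_2)_j-(d_l-\sigma)$ give
$\deg Q_{ij}\leq c'_j-c_i$. Moreover $\deg\hat\gamma+|c_2|\leq|\hat c|$, and
$c_2$ has $|J|-s$ entries. Therefore
\[
\deg\gamma+|c'|\leq s\sigma+D-|d|+|\hat c|+|d_{\bar J}|+(|J|-s)\sigma=D,
\]
because $|\hat c|+|J|\sigma+|d_{\bar J}|=|d|$.

For the cost, note that $s\sigma$ and $|d|$ are $\GO(s+D)$. By lemmas
\ref{lem:order} and \ref{lem:product}, a call takes
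$\GO(s^\omega+s^{\omega-\theta}D^\theta)$ operations and $\GO(s(s+D))$ cells,
recursive calls excluded. The two recursive calls have $\lceil s/2\rceil$ and
$\lfloor s/2\rfloor$ rows, and weight at most $D$. As $\omega-\theta>1$, the
total time per level of the recursion decreases geometrically. The two calls
are made one after the other, so the memory is a geometric sum as well. The
last assertion of the lemma is lemma \ref{lem:product}.
\end{proof}

\end{document}
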